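# A Short Proof of the Consistency of Nonparametric Predictors of Conditionally Stationary Sequences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Caires and Ferreira (2003) on the strong consistency of the empirical conditional distribution function of a strongly mixing, conditionally stationary process. The proof uses no coupling, no variance estimate and no imported inequality for mixing sequences. Beyond elementary probability it needs only Lebesgue's differentiation theorem. As printed, the theorem is false without a restriction on the atoms of the conditional law. We find the exact restriction under the original hypotheses, and so prove the theorem in every case in which it is true. The companion theorem on the regression function is obtained as originally stated.

*Mathematics Subject Classification:* 62G08, 62G30, 60F15.
*Keywords and Phrases:* Conditional distribution function, nonparametric regression, strong mixing, strong law of large numbers.

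## 1 Introduction

Let $X_1,X_2,\ldots$ be real random variables, fix $m\ge1$, and put
$$U_i=(X_i,\ldots,X_{i-m+1}),\qquad V_i=X_{i+1},\qquad i\ge m .$$
We assume that the process is *conditionally stationary*: one probability kernel $F(\,\cdot\,|u)$ serves, for all $i$, as the conditional law of $V_i$ given $U_i=u$. We write $F(A|u)$ for the mass of a Borel set $A$, $F(v|u)$ for the distribution function, and $R(u)$ for the mean when it exists.

Let $S(u,h)\subset\mathbb R^m$ be the open cube with centre $u$ and side $h$, and let $0<h_n\to0$. For a Borel function $g\ge0$ set
$$N_n(g)=\sum_{i=m}^{n-1}g(V_i)\,1_{[U_i\in S(u,h_n)]},$$
the dependence on $u$ being understood. The estimators of $F$ and $R$ are
$$F_n(A|u)=\frac{N_n(1_A)}{N_n(1)},\qquad R_n(u)=\int v\,F_n(dv|u),$$
with any convention when $N_n(1)=0$.

Stute (1986) studied these estimators for independent pairs, and Collomb (1984) and Györfi et al. (1989) treated kernel regression without stationarity. The main result of Caires and Ferreira (2003), their Theorem 2.1, asserts under the assumptions recalled in Section 2 that, for almost all $u$,
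$$\Delta_n(u):=\sup_{v\in\mathbb R}|F_n(v|u)-F(v|u)|\to0\quad\text{a.s.}\tag{1.1}$$
Their Theorem 2.2 gives $R_n(u)\to R(u)$.

Assertion (1.1) needs a qualification. Define
$$D=\{v: P(V_i=v)>0\text{ for some }i\},\qquad J(u)=\max_{v\notin D}F(\{v\}|u).\tag{1.2}$$
The set $D$ is countable. A given point outside $D$ is almost surely never observed, so the estimator cannot reproduce a jump there, and (1.1) fails if $J(u)>0$. We prove that this is the only obstruction: under the original hypotheses, for almost all $u$, *(1.1) holds if and only if $J(u)=0$.* Our references are to the 2003 report. We have not had access to the journal version or its published corrections (Caires and Ferreira (2005, 2006)), and claim no priority for noticing that a qualification is needed.

The original proofs estimate the variances of blocks and insert them in an inequality of Bosq (1998), which rests in turn on Bernstein's inequality and the coupling theorem of Bradley (1983). Inequalities of this type are still the working tool in, for example, Matsuoka and Torrent (2026) and Lovas and Tukora (2026). We avoid them by leaving the summands of $N_n(g)$ uncentred. They are then non-negative, so their first moments control their exponential moments, and mixing is needed only once, to bound a first moment. The resulting Lemma 2.1 is proved from the definition of mixing and serves for the numerators and denominators of both estimators. It also requires less of the mixing coefficients.

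The ingredients have a history. Conditioning on the distant past, with an error bounded by a mixing coefficient, is the mixingale idea of McLeish (1975). The closest argument we know is the 'triplex inequality' of Jiang (2009), which combines that idea with a Hoeffding-type bound. Such a bound does not exploit the rarity of visits to $S(u,h_n)$, so we use an exponential supermartingale of the kind in Freedman (1973). Splitting a sum into residue classes goes back to Hoeffding (1963), and a different martingale approach to kernel regression is due to Atchadé (2009). Our treatment of the bias and our truncation level are those of Caires and Ferreira. The passage to uniformity in $v$ adapts a classical proof of the Glivenko–Cantelli theorem (Chung (1974), Section 5.5).

Section 2 contains the proofs. Section 3 exhibits a Markov chain which satisfies all the original hypotheses and violates (1.1).

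## 2 Consistency

We suppose from now on that the process is *strongly mixing* with coefficients $\alpha(k)\to0$, that is,
$$|P(A\cap B)-P(A)P(B)|\le\alpha(k)\tag{2.1}$$
whenever $A\in\sigma(X_1,\ldots,X_j)$ and $B\in\sigma(X_{j+k},X_{j+k+1},\ldots)$ for some $j$. Conditions on sequences need hold only for large $n$, and $[x]$ is the integer part of $x$.

**Lemma 2.1.** *Let $q_n\in[1,n/2]$ and $a_n>0$ satisfy $q_na_n/(n\log n)\to\infty$ and*
$$\sum_n\frac{q_n}{\log n}\,\alpha\Big(\Big[\frac n{2q_n}\Big]\Big)<\infty .\tag{2.2}$$
*Let $L_n=\sum_{i=m}^{n-1}Y_{n,i}$, where $Y_{n,i}$ is a Borel function of $(U_i,V_i)$ with values in $[0,1]$. If $EL_n/a_n\to c<\infty$, then $L_n/a_n\to c$ a.s.*

*Proof.* For a given $n$ write $Y_i=Y_{n,i}$, $k=[n/(2q_n)]$ and $\ell=k+m$. Let $\mathcal G_i=\sigma(X_1,\ldots,X_{i+1})$, taken to be trivial for $i<0$, and put
$$Z_i=E[Y_i|\mathcal G_{i-\ell}],\qquad M_n=\sum_{i=m}^{n-1}Z_i .$$

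We first compare $M_n$ with $EL_n$. The event $A=[Z_i>EY_i]$ is determined by the observations up to time $i-m+1-k$, and $Y_i$ by those from time $i-m+1$ onwards. By (2.1),
$$E|Z_i-EY_i|=2\operatorname{Cov}(1_A,Y_i)=2\int_0^1\operatorname{Cov}\big(1_A,1_{[Y_i>y]}\big)\,dy\le2\alpha(k).$$
Since $n/a_n\le q_n/\log n$ eventually, (2.2) gives $\sum_nE|M_n-EL_n|/a_n<\infty$. Hence $M_n/a_n\to c$ a.s.

We next compare $L_n$ with $M_n$. Fix $t\in[-1,1]$ and put $W_i=tY_i-(t+t^2)Z_i$. For $0\le y\le1$ we have $e^{ty}\le1+ty+t^2y^2\le1+(t+t^2)y$, so
$$E[e^{W_i}|\mathcal G_{i-\ell}]\le\big(1+(t+t^2)Z_i\big)e^{-(t+t^2)Z_i}\le1 .$$
Let $W$ be the sum of the $W_i$, $m\le i<n$, over one residue class modulo $\ell$. As $W_i$ is $\mathcal G_i$-measurable, successive conditioning gives $Ee^{W}\le1$, and thus $P(W>3\log n)\le n^{-3}$. There are fewer than $n$ non-empty classes. By the Borel–Cantelli lemma, almost surely for all large $n$ every class has $W\le3\log n$, and adding over the classes yields
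$$tL_n\le(t+t^2)M_n+3\ell\log n .$$
The last term is $o(a_n)$ because $\ell\le(m+1)n/q_n$. Therefore $\limsup_n t(L_n/a_n-c)\le t^2c$ a.s. Take $t=\pm1/j$, divide by $|t|$, and let $j\to\infty$. □

The one result we quote, also used in the original proof, is Lebesgue's differentiation theorem for a general measure (Wheeden and Zygmund (1977), Chapter 10). *If $\nu$ is a locally finite Borel measure on $\mathbb R^m$ and $f$ is locally $\nu$-integrable, then for $\nu$-a.a. $u$ all cubes $S(u,h)$ have positive measure and*
$$\frac1{\nu(S(u,h))}\int_{S(u,h)}|f-f(u)|\,d\nu\to0\quad\text{as }h\downarrow0 .\tag{2.3}$$

The assumptions are those of Caires and Ferreira.

**A0** The integers $q_n\in[1,(n-m)/2]$ satisfy, for some $\delta>0$,
$$q_n^{3/2}\,\alpha\Big(\Big[\frac n{2q_n}\Big]\Big)=O\Big(\frac1{n(\log n)^{1/2}(\log\log n)^{1+\delta}}\Big).$$

**A1** For some measure $\mu$, every $u\in\mathbb R^m$ has a neighbourhood $\mathcal N(u)$ and constants $C_1,C_2>0$ such that $C_1\mu(B)\le P(U_i\in B)\le C_2\mu(B)$ for all $i$ and all Borel $B\subset\mathcal N(u)$.

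**A2** For some $r>1$ and some distribution function $G$ on $\mathbb R_+$ with finite $r$-th moment, $\sup_iP(|V_i|>v)\le1-G(v)$ for all large $v$.

Under **A0** the terms of (2.2) are $O(n^{-1}(\log n)^{-3/2})$, so (2.2) holds. This is our only use of **A0**.

Assumption **A1** makes $\mu$ locally finite, and it controls the expectations of our sums. Part (i) of the next lemma is essentially the lemma of Devroye (1981) quoted in the original proof.

**Lemma 2.2.** *Assume **A1** and put $s_n=EN_n(1)$. Let $g\ge0$ be a Borel function with $Eg(V_m)<\infty$, and let $f(u)=\int g(v)F(dv|u)$. Then for $\mu$-a.a. $u$,*
$$\text{(i)}\quad\liminf_n\frac{s_n}{nh_n^m}>0,\qquad\qquad\text{(ii)}\quad\frac{EN_n(g)}{s_n}\to f(u)<\infty .$$

*Proof.* Write $S_n=S(u,h_n)$. For large $n$, **A1** gives $s_n\ge C_1(n-m)\mu(S_n)$.

Let $\nu$ be the sum of $\mu$ and Lebesgue measure. The density $\varphi=d\mu/d\nu$ is positive $\mu$-a.e., and by (2.3),
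$$\mu(S_n)/h_n^m\ge\mu(S_n)/\nu(S_n)\to\varphi(u)$$
for $\mu$-a.a. $u$. This proves (i).

Since $Ef(U_m)=Eg(V_m)<\infty$, **A1** shows that $f$ is locally $\mu$-integrable. By conditional stationarity, for large $n$,
$$\Big|\frac{EN_n(g)}{s_n}-f(u)\Big|\le\frac1{s_n}\sum_{i=m}^{n-1}E\big[|f(U_i)-f(u)|1_{[U_i\in S_n]}\big]\le\frac{C_2}{C_1\mu(S_n)}\int_{S_n}|f-f(u)|\,d\mu ,$$
and (ii) follows from (2.3). □

**Theorem 2.1.** *Assume **A0** and **A1**, and let $h_n\to0$ with*
$$q_nh_n^m/\log n\to\infty .\tag{2.4}$$
*Then for $\mu$-a.a. $u$, with probability 1, $F_n(\,\cdot\,|u)$ converges weakly to $F(\,\cdot\,|u)$ and*
$$\tfrac12J(u)\le\liminf_n\Delta_n(u)\le\limsup_n\Delta_n(u)\le J(u).\tag{2.5}$$
*In particular, for $\mu$-a.a. $u$, $\sup_v|F_n(v|u)-F(v|u)|\to0$ a.s. if and only if $J(u)=0$.*

*Proof.* Fix a Borel set $A\subset\mathbb R$. By Lemma 2.2 and (2.4), for $\mu$-a.a. $u$ we may apply Lemma 2.1 with $L_n=N_n(1_A)$ and $a_n=s_n$, obtaining $N_n(1_A)/s_n\to F(A|u)$ a.s. The case $A=\mathbb R$ reads $N_n(1)/s_n\to1$. Thus $N_n(1)$ is eventually positive, and
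$$F_n(A|u)\to F(A|u)\quad\text{a.s., for }\mu\text{-a.a. }u.\tag{2.6}$$

Apply this to the countably many sets $(-\infty,v]$ and $(-\infty,v)$ with $v\in\mathbb Q\cup D$. For $u$ outside a single $\mu$-null set, the distribution functions $H_n=F_n(\,\cdot\,|u)$ and $H=F(\,\cdot\,|u)$ satisfy, with probability 1,
$$H_n(v)\to H(v)\quad\text{and}\quad H_n(v-)\to H(v-)\qquad\text{for all }v\in\mathbb Q\cup D.$$
Fix such a point $u$ and such an outcome. Convergence on $\mathbb Q$ gives weak convergence.

For the upper bound in (2.5), choose a subsequence and points $v_n$ along which $|H_n(v_n)-H(v_n)|\to\limsup\Delta_n(u)$ and $v_n\to x\in[-\infty,\infty]$. We may suppose that either all $v_n\ge x$ or all $v_n<x$. By monotonicity and comparison with rationals on either side of $x$, all limit points of $H_n(v_n)$ and of $H(v_n)$ lie in $[H(x-),H(x)]$. For infinite $x$ this interval is read as $\{0\}$ or $\{1\}$. There are three cases.

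- If $x\notin D$, the interval has length at most $J(u)$.
- If $x\in D$ and $v_n\ge x$, then $H_n(v_n)\ge H_n(x)\to H(x)$, so both sequences tend to $H(x)$.
- If $x\in D$ and $v_n<x$, then $H_n(v_n)\le H_n(x-)\to H(x-)$, so both sequences tend to $H(x-)$.

In each case $\limsup\Delta_n(u)\le J(u)$.

For the lower bound, take $x\notin D$, depending only on $u$, at which $H$ jumps by $J(u)$. Almost surely no $V_i$ equals $x$. Then $H_n(x)=H_n(x-)$ for large $n$, whence $J(u)=H(x)-H(x-)\le2\Delta_n(u)$. □

**Remarks**

(i) We have $J=0$ $\mu$-a.e. whenever the atoms of all the laws $F(\,\cdot\,|u)$ lie in one countable set. Indeed, each $v\notin D$ has $EF(\{v\}|U_m)=P(V_m=v)=0$, so $F(\{v\}|u)=0$ for $\mu$-a.a. $u$ by **A1**. This covers continuous conditional distribution functions, countable state spaces, and mixed laws with fixed atoms. No regularity in $u$ is involved.

(ii) Neither (2.6) nor the weak convergence restricts the atoms. Hence the conditional sample quantiles converge at every continuity point of $F^{-1}(\,\cdot\,|u)$, as Caires and Ferreira state.

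(iii) Both theorems of this section hold with (2.2) in place of **A0**. For $\alpha(k)=k^{-\gamma}$ and $q_n=[n^b]$, this admits $b<(\gamma-1)/(\gamma+1)$, whereas **A0** requires $b<(\gamma-1)/(\gamma+3/2)$.

**Theorem 2.2.** *Assume **A0**, **A1** and **A2**, and let $h_n\to0$ with*
$$\frac{q_nh_n^m}{n^{1/r}\log n}\to\infty .\tag{2.7}$$
*Then for $\mu$-a.a. $u$, $R_n(u)\to R(u)$ with probability 1.*

*Proof.* Put $T_n=n^{1/r}$. By **A2**, $E|V_m|<\infty$ and $\sum_iP(|V_i|>T_i)<\infty$. Since $T_n\uparrow\infty$, the Borel–Cantelli lemma shows that almost surely $\max_{m\le i<n}|V_i|\le T_n$ for all large $n$.

Let $g(v)$ be $v^+$ or $v^-$, let $f$ be as in Lemma 2.2, and put $g_n=\min(g,T_n)$. For $\mu$-a.a. $u$, that lemma applies simultaneously to $g,g_1,g_2,\ldots$ Since $g_j\le g_n\le g$ for $n\ge j$, the limit points of $EN_n(g_n)/s_n$ lie between $\int g_j(v)F(dv|u)$ and $f(u)$. Letting $j\to\infty$ gives $EN_n(g_n)/s_n\to f(u)$.

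By (2.7) and Lemma 2.2(i), Lemma 2.1 applies with $L_n=N_n(g_n)/T_n$ and $a_n=s_n/T_n$. It yields $N_n(g_n)/s_n\to f(u)$ a.s. Almost surely $N_n(g_n)=N_n(g)$ for large $n$, and $N_n(1)/s_n\to1$ because (2.7) implies (2.4). Thus $N_n(g)/N_n(1)\to f(u)$ a.s. Subtracting the result for $v^-$ from that for $v^+$ completes the proof. □

The third theorem of Caires and Ferreira, on uniformity in $u$ under further assumptions, is not considered here.

## 3 An Illustration with a Markov Chain

Let $m=1$ and let $X_1$ be uniform on $(0,1)$. At each step toss an independent fair coin. On heads put $X_{n+1}=X_n$, and on tails draw a new, independent uniform value. This is a stationary Markov chain with
$$F(v|u)=\tfrac12\,1_{[u\le v]}+\tfrac12v,\qquad u,v\in(0,1).$$

The chain forgets its past at the first tail, so (2.1) holds with $\alpha(k)=2^{-k}$. Assumption **A0** holds with $q_n=[\sqrt n]$, assumption **A1** with $\mu$ uniform and $C_1=C_2=1$, and (2.4) with $h_n=n^{-1/4}$. These are all the hypotheses of Theorem 2.1 of Caires and Ferreira (2003).

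However, $D$ is empty and $J(u)=1/2$, so (1.1) fails. To see the failure explicitly, fix any $u\in(0,1)$. For large $n$,
$$\frac{EN_n(1_{(-\infty,u]})}{s_n}=\frac1{h_n}\int_{u-h_n/2}^{u+h_n/2}F(u|u')\,du'=\frac14+\frac u2 .$$
By Lemma 2.1, $F_n(u|u)\to\frac14+\frac u2$ a.s., while $F(u|u)=\frac12+\frac u2$.

The example also locates the gap in the original argument. Convergence at a fixed $v$ is established outside a null set of points $u$ which depends on $v$. It is then applied on a grid of values $v$ which depends on $u$. Here the exceptional set for $v$ contains $u=v$, and these sets cover the whole state space. The countable set $\mathbb Q\cup D$ used in Section 2 does not depend on $u$.
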